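\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathsf{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Parallel Gaussian Networks with Strong Independent States and a Common Helper: Exact Capacity at High Rates and a Quarter-Bit Gap at All Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the parallel Gaussian networks of Duan, Liang, Khisti and Shamai as the state powers tend to infinity. A helper that knows the states noncausally assists $K$ users and sends a message of its own. For independent states (model III), we give an explicit achievable region that is within $1/4$ bit per user of the capacity region, for all $K$ and all transmit powers. It coincides with the capacity region wherever each assisted user is silent, or has a rate above $\frac12\log_25\approx1.16$ bits, or has a rate in an explicit window just below its point-to-point capacity. For $K=1$ (model I), this gives the entire capacity region when the assisted user's SNR is at least $5$. For two users with arbitrary SNRs, and a helper with no message and with power above an explicit threshold, we obtain the entire capacity region, whether both receivers have a state or only one does (model II).
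\end{abstract}

\section{Introduction}

Additive interference costs no rate on a Gaussian channel if the transmitter knows it in advance \cite{Costa83}. Much less is understood when it is known only to a node that does not know the message. This situation has been studied for the multiple access channel \cite{Kotagiri,Philosof,Yang} and for a single link with a helper \cite{Sun}.

Duan, Liang, Khisti and Shamai \cite{Duan} introduced networks in which one helper serves several parallel links, and analyzed three models in the high state power regime. Their outer bounds consist of individual-rate and sum-rate constraints. Accordingly, their theorems identify flat pieces of the boundary, and give the whole region when the assisted transmitters are sufficiently stronger than the helper. This paper determines curved parts of the boundary in all three models.

In model I, the helper has power $P_0$ and assists one user of power $P_1$. The capacity region was found in \cite{Duan} for $P_1\ge P_0+1$, and an arc of the boundary was left open otherwise. Theorem~\ref{th:I} determines this arc whenever $P_1\ge5$.

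Model II adds a receiver that has no state but hears the helper. Two boundary segments were found in \cite{Duan}. Theorem~\ref{th:II} gives the whole region for all $P_1,P_2>0$, provided that the helper has no message and $P_0$ is large enough.

Our main result, Theorem~\ref{th:III}, concerns model III, where $K$ receivers have independent states. The gap between the time-sharing scheme and the outer bound of \cite{Duan} is unbounded. For $K=2$ and a helper with no message, Dikshtein, Duan, Liang and Shamai \cite{Dikshtein,Dikshtein2} improved on time-sharing by Marton coding. The outer bound of \cite{Dikshtein} reduces to single-user constraints for strong states, and that paper calls for new converse methods. We show that the helper needs the power of a Gaussian broadcast channel whose noise levels are chosen in the least favorable way. This formula is within $1/4$ bit per user in general. It is exact at the rates described in the abstract, which we call regular. At other rates it can fail (Remark~\ref{rem}).

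The converse uses auxiliary receivers with reduced noise. For a single link this idea is due to Yang, Liang, Shamai and Poor \cite{Yang}, who combined it with the method of Polyanskiy and Wu \cite{PW} to find the corner points of the dirty multiple access channel. We use an entropy inequality that remains exact away from the corner, and we couple the $K$ links by Bergmans' argument \cite{Bergmans}. The first-order conditions for the least favorable noise levels then turn out to be the covering conditions of a layered Marton code.

Section~\ref{sec:model} sets up the problem, Sections~\ref{sec:I}--\ref{sec:III} treat the three models, and Section~\ref{sec:end} concludes. The longer proofs are in the appendices.

\section{Channel Model}\label{sec:model}

Transmitter $k\in\{1,\dots,K\}$ maps a message $W_k$ to $X_k^n$. The helper maps its message $W_0$ and all state sequences to $X_0^n$. Messages are independent and uniform, and codewords satisfy $|X_k^n|^2\le nP_k$, where $P_k>0$. Receiver $k\in\{0,\dots,K\}$ must decode $W_k$ with vanishing average error probability. In model III,
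\[
Y_0=X_0+N_0,\qquad Y_k=X_0+X_k+S_k+N_k,\quad k=1,\dots,K,
\]
where $N_k\sim\mathcal N(0,1)$ and $S_k\sim\mathcal N(0,Q_k)$ are independent and i.i.d.\ in time. Model I is the case $K=1$. Model II has $K=2$ and no $S_2$. We write $W_0=\emptyset$ when the helper has no message.

The capacity region shrinks as $Q_k$ grows, because an independent part of the state can be revealed to all nodes. We study its limit $\cC$, the intersection over all state powers. Rates are in nats and $\C(x)=\frac12\log(1+x)$. We consider only rates with $0\le R_k\le\C(P_k)$, which is clearly necessary. For $k\ge1$ and $0<t\le1$, put
\[
s_k=e^{2R_k}-1,\qquad v_k=\frac{P_k}{s_k}-1,\qquad L_k=1+P_k+v_k,
\]
\[
\rho_k(t)=\frac{L_k}{v_k+t}=\frac{P_k(1+s_k)}{P_k-(1-t)s_k}.
\]
Thus $v_k$ is the variance of additional Gaussian noise that user $k$ can tolerate. The last expression is continuous and increasing in $R_k$, and defines $\rho_k\equiv1$ when $R_k=0$. Note that $\rho_k(1)=e^{2R_k}$.

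We call $R_k$ \emph{regular} if
\begin{equation}\label{eq:reg}
s_k=0,\qquad\text{or}\quad s_k>4,\qquad\text{or}\quad
1-\frac{s_k}{P_k}<\frac{s_k^4}{64(1+s_k)^3(2+s_k)^2}.
\end{equation}
The positive regular rates form a relatively open subset of $(0,\C(P_k)]$. It contains $\C(P_k)$, however small $P_k$ is.

\section{Model I: $K=1$}\label{sec:I}

The two lemmas of this section are stated in the generality needed for all three models.

\subsection{Inner Bound}

We combine the single-bin dirty paper code of \cite{Duan} with Marton's joint covering, as was done for two users in \cite{Dikshtein}. Let $S$ be the vector of states.

\begin{lemma}\label{lem:code}
Let $X_0',S,U_1,\dots,U_K$ be centered and jointly Gaussian, with $X_0'$ independent of $S$, and let $X_0$ be a linear function of them. Let $X_1,\dots,X_K$ be centered Gaussian variables, independent of these and of each other. Suppose that $\Var X_k\le P_k$ for $0\le k\le K$, and that
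\begin{equation}\label{eq:cover}
\sum_{k\in T}h(U_k|Y_k)<h(U_T|X_0',S)\quad\text{for all nonempty }T\subseteq\{1,\dots,K\}.
\end{equation}
Then the rates $R_0=I(X_0';Y_0)$ and $R_k=I(X_k;Y_k|U_k)$ lie in the capacity region for the given state powers.
\end{lemma}
\begin{proof}See Appendix~\ref{app:code}.\end{proof}

\subsection{Outer Bound}

Reliable decoding limits the entropy of the interference at the actual noise level. The next lemma limits it at lower noise levels. It makes no assumption on the form of the codebooks.

\begin{lemma}\label{lem:ent}
Let $X,V,N$ be independent vectors in $\mathbb R^n$, with $N$ standard Gaussian, $\E|V|^2<\infty$ and $\E|X|^2\le nP$. Suppose that $I(X;X+V+N)\ge nR>0$. Define $s,v,L,\rho$ from $(R,P)$ as in Section~\ref{sec:model}, and let $0<t\le1$. Then
\begin{equation}\label{eq:ent}
h(X+V+N)-h(V+\sqrt t\,N)\ge\frac n2\log\rho(t)
\end{equation}
if $t=1$, or if $R$ is regular and $v+t\le\sqrt{vL}$. For all $R$ and $t$, \eqref{eq:ent} holds with $\rho$ evaluated at the rate $(R-\frac16)^+$.
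\end{lemma}
\begin{proof}See Appendix~\ref{app:ent}.\end{proof}

We apply the lemma with $X=X_k^n$ and $V=X_0^n+S_k^n$. By Fano's inequality its hypothesis holds, for large $n$, at every positive rate below that of user $k$. The maximum entropy bound gives $h(Y_k^n)\le h(S_k^n)+n\delta_k$, where
\[
\delta_k=\frac12\log\frac{(\sqrt{Q_k}+\sqrt{P_0})^2+P_k+1}{Q_k}\to0\quad\text{as }Q_k\to\infty.
\]
Hence, whenever \eqref{eq:ent} holds for user $k$,
\begin{equation}\label{eq:state}
I(S_k^n;X_0^n+\sqrt t\,N)\ge h(S_k^n)-h(S_k^n+X_0^n+\sqrt t\,N)\ge\frac n2\log\rho_k(t)-n\delta_k.
\end{equation}
So the helper must convey information about $S_k^n$ to an auxiliary receiver with noise variance $t$.

\subsection{Capacity Region}

For one user, \eqref{eq:state} suggests that the assistance costs the power
\begin{equation}\label{eq:Pi1}
\Pi(R_1)=\sup_{0<t\le1}t(\rho_1(t)-1)=
\begin{cases}
s_1,&s_1\le(P_1-1)^+,\\
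(\sqrt{L_1}-\sqrt{v_1})^2,&\text{otherwise.}
\end{cases}
\end{equation}
To evaluate the supremum, put $x=v_1+t$. The objective is $L_1+v_1-x-v_1L_1/x$. Its peak $x=\sqrt{v_1L_1}$ lies below $1+v_1$ exactly when $s_1>P_1-1$.

\begin{theorem}\label{th:I}
In model I, suppose that $R_1$ is regular or $s_1\le P_1-1$. Then $(R_0,R_1)\in\cC$ if and only if $R_0+\C(\Pi(R_1))\le\C(P_0)$. If $P_1\ge5$, this describes all of $\cC$, for every $P_0$.
\end{theorem}
\begin{proof}
Achievability, and the converse at regular rates, are the case $K=1$ of Theorem~\ref{th:III} below. For $s_1\le P_1-1$ the converse is the bound $R_0+R_1\le\C(P_0)$ of \cite[Proposition 2]{Duan}. If $P_1\ge5$, every rate has $s_1\le P_1-1$ or $s_1>4$.
\end{proof}

\begin{remark}\label{rem}
The constant $5$ cannot be replaced by a number below $e$. Let $P_1<e$ and $P_0\ge e-1$. If user 1 transmits with power $e$ for a fraction $P_1/e$ of the time, the sum rate $\C(P_0)$ is attained with $R_1=P_1/(2e)$. This exceeds $\frac12(\log P_1)^+$, so $\Pi(R_1)>s_1$ and the inequality in Theorem~\ref{th:I} is violated.
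\end{remark}

\section{Model II: $K=2$}\label{sec:II}

Let $W_0=\emptyset$. Given $P_1,P_2>0$, choose $v^*\in(0,\frac14]$ such that $v_k<v^*$ makes $R_k$ regular for $k=1,2$, and put
\begin{equation}\label{eq:Pstar}
P^*=2(1+P_1)(1+P_2)/v^*.
\end{equation}
Such a $v^*$ always exists by \eqref{eq:reg}. If $P_1,P_2\ge5$, one can take $v^*=\frac14$.

\begin{theorem}\label{th:II}
In model II with $W_0=\emptyset$ and $P_0\ge P^*$, the region $\cC$ consists of the pairs with $R_k\le\C(P_k)$ and
\begin{equation}\label{eq:II}
\sup_{0<t\le1}t\rho_1(t)\rho_2(t)\le1+P_0+P_2.
\end{equation}
\end{theorem}
\begin{proof}
First let $v_1,v_2\le v^*$, and put $D=(\sqrt{v_1}+\sqrt{v_2})^2\le1$. The supremum equals $L_1L_2/D$. It is attained at $t=\sqrt{v_1v_2}$ if $v_1v_2>0$.

For achievability we may assume $v_1v_2>0$, since $\cC$ is closed. Take $U_2\sim\mathcal N(0,P_0-v_2)$ and $\xi\sim\mathcal N(0,1)$, independent of each other and of $S_1$. Set $X_0'=0$ and
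\[
X_0=U_2+\sqrt{v_2}\,\xi,\qquad U_1=S_1+U_2+\sqrt D\,\xi.
\]
At full powers, $\Var(U_1|Y_1)\le\Var(Y_1-U_1)=L_1$ and $\Var(U_2|Y_2)=(P_0-v_2)L_2/(1+P_0+P_2)$. Also $I(X_k;Y_k|U_k)\ge\C(P_k/(1+v_k))=R_k$. Condition \eqref{eq:cover} holds for $T=\{2\}$. Its non-strict form for $T=\{1,2\}$ follows from \eqref{eq:II}. For $T=\{1\}$ it follows from
\[
L_1\le D\Big(1+\frac{P_0-v_2}{L_2}\Big)\le D+P_0-v_2.
\]
Lowering $\Var X_1$ and $\Var X_2$ slightly makes these conditions strict, so Lemma~\ref{lem:code} applies.

For the converse let $v_1,v_2<v^*$, and lower both rates slightly. At $t=\sqrt{v_1v_2}$ we have $v_k+t=\sqrt{v_kD}\le\sqrt{v_kL_k}$. Use \eqref{eq:state} for user 1, and Lemma~\ref{lem:ent} with $V=X_0^n$ for user 2:
\[
\frac n2\log\big(2\pi e\,t\rho_1(t)\big)-n\delta_1\le h(X_0^n+\sqrt t\,N)\le h(Y_2^n)-\frac n2\log\rho_2(t).
\]
Since $h(Y_2^n)\le\frac n2\log2\pi e(1+P_0+P_2)$, we obtain \eqref{eq:II} in the limit.

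Finally, $P_0\ge P^*$ implies that the pairs with $(v_1,v_2)=(0,v^*)$ and $(v^*,0)$ satisfy \eqref{eq:II}, so they lie in both regions. Every pair not covered by the converse is dominated by one of these two, and therefore also lies in both regions.
\end{proof}

In particular, under these assumptions the segment $R_1=\C(P_1)$ ends exactly at $v_2=(1+P_1)(1+P_2)/(P_0+P_2-P_1)$, which vanishes as $P_0$ grows. The segment in \cite[Theorem 4]{Duan} stops at $v_2=1+P_1$.

\section{Model III: General $K$}\label{sec:III}

Given $t\in(0,1]^K$, relabel the users so that $t_1\le\dots\le t_K$, and define
\begin{equation}\label{eq:rec}
p_0=0,\qquad p_k=\rho_k(t_k)(p_{k-1}+t_k)-t_k,\qquad\Phi(t)=p_K.
\end{equation}
The value does not depend on how ties are broken, and users of rate zero do not affect it. It is the power needed by a Gaussian broadcast channel with noise variances $t_k$ to deliver the rates $\frac12\log\rho_k(t_k)$. Extending \eqref{eq:Pi1}, let
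\[
\Pi(R_1,\dots,R_K)=\sup_{t\in(0,1]^K}\Phi(t),
\]
and let $\cR$ be the set of tuples with $0\le R_k\le\C(P_k)$ for all $k$ and
\[
R_0+\C\big(\Pi(R_1,\dots,R_K)\big)\le\C(P_0).
\]

\subsection{Inner and Outer Bounds}

A \emph{layer} of $t$ is a maximal set $G$ of users with a common value $t_k=\tau$. Let $p$ and $p'$ be the values of the recursion \eqref{eq:rec} just before and just after $G$. For $T\subseteq G$ write
\[
\rho_T=\prod_{k\in T}\rho_k(\tau),\qquad y_k=\frac{p'+\tau}{v_k+\tau},\qquad y(T)=\sum_{k\in T}y_k,
\]
so that $p'+\tau=\rho_G(p+\tau)$. We call $t$ \emph{stationary} if, in every layer,
\begin{equation}\label{eq:stat}
y(T)\le\rho_G-\rho_{G\setminus T}\quad\text{for all }T\subseteq G,
\end{equation}
with equality for $T=G$ when $\tau<1$.

\begin{lemma}\label{lem:max}
Let $0<R_k<\C(P_k)$ for all $k\ge1$. Then $\Pi$ is attained at a stationary $t$. This $t$ satisfies $v_k+t_k\le\sqrt{v_kL_k}$ for every $k$, and $t_k=1$ whenever $P_k\ge\Pi+1$.
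\end{lemma}
\begin{proof}See Appendix~\ref{app:max}.\end{proof}

A stationary $t$ specifies a code. Users in the same layer are covered jointly by one signal. Each layer treats the signals of higher layers as known interference, and those of lower layers as noise.

\begin{proposition}\label{prop:in}
Let $0<R_k<\C(P_k)$ for all $k\ge1$, and let $t$ be stationary. If $R_0+\C(\Phi(t))\le\C(P_0)$, then $(R_0,\dots,R_K)\in\cC$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:in}.\end{proof}

\begin{proposition}\label{prop:out}
Let $(R_0,\dots,R_K)\in\cC$. For $k\ge1$, put $R_k'=R_k$ if $R_k$ is regular or $P_k\ge P_0+1$, and $R_k'=(R_k-\frac16)^+$ otherwise. Then $(R_0,R_1',\dots,R_K')\in\cR$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:out}.\end{proof}

\subsection{Capacity Region}

\begin{theorem}\label{th:III}
In model III, the following hold for every $K$ and all $P_0,\dots,P_K$.
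\begin{enumerate}
\item[(a)] $\cR\subseteq\cC$.
\item[(b)] Suppose that each user $k\ge1$ has a regular rate or has $P_k\ge P_0+1$. Then $(R_0,\dots,R_K)$ lies in $\cC$ if and only if it lies in $\cR$.
\item[(c)] Every tuple in $\cC$ can be brought into $\cR$ by lowering each of $R_1,\dots,R_K$ by at most $\frac16$ nat, which is less than $\frac14$ bit, and keeping $R_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), discard the users of rate zero and lower the other rates slightly, which does not increase $\Pi$. Then apply Lemma~\ref{lem:max} and Proposition~\ref{prop:in}, and use that $\cC$ is closed. Parts (b) and (c) follow from (a) and Proposition~\ref{prop:out}.
\end{proof}

The last two theorems of \cite{Duan} exhibit points on the sum-rate face by time-sharing. At regular rates we can describe this face exactly.

\begin{corollary}\label{cor:face}
Let $\sum_{k=0}^KR_k=\C(P_0)$. For the tuple to lie in $\cC$, the condition
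\begin{equation}\label{eq:face}
\sum_{k\in T}\frac{e^{2R_k}-1}{P_k}\le1-e^{-2\sum_{k\in T}R_k}\quad\text{for all }T\subseteq\{1,\dots,K\}
\end{equation}
is sufficient. It is also necessary if $R_1,\dots,R_K$ are regular.
\end{corollary}
\begin{proof}
Discard the users of rate zero. At $t=(1,\dots,1)$ we have $R_0+\C(\Phi(t))=\C(P_0)$, and \eqref{eq:stat} becomes \eqref{eq:face}. Since \eqref{eq:face} implies $s_k<P_k$, Proposition~\ref{prop:in} gives sufficiency. Conversely, Theorem~\ref{th:III}(b) forces this $t$ to maximize $\Phi$. The derivative computed in Appendix~\ref{app:max} then gives \eqref{eq:stat}.
\end{proof}

\subsection{Dedicated Helper ($W_0=\emptyset$)}

\begin{corollary}
Consider model III with $W_0=\emptyset$.
\begin{enumerate}
\item[(a)] If $K=2$ and $P_0\ge P^*$, with $P^*$ as in \eqref{eq:Pstar}, then $\cC$ consists of all pairs with $R_k\le\C(P_k)$ and $\Pi(R_1,R_2)\le P_0$.
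\item[(b)] Let $P_1=\dots=P_K=P$. Let $\hat R\le\C(P)$ be the largest common rate with $\sup_{0<\tau\le1}\tau(\rho(\tau)^K-1)\le P_0$. If $\hat R$ is regular, the sum capacity is $K\hat R$. For every $K$ and $P$, this is the case for all large $P_0$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Writing $\rho_k=\rho_k(t_k)$, we have
\[
\Phi(t)=\sum_{k=1}^2t_k(\rho_k-1)+\min(t_1,t_2)(\rho_1-1)(\rho_2-1)\le t_1\rho_1\rho_2+t_2\rho_2\le\frac{L_1L_2}{v_2}+L_2.
\]
So $\Pi\le P^*$ at $(v_1,v_2)=(0,v^*)$, and likewise at $(v^*,0)$. Every pair not dominated by one of these is regular, and Theorem~\ref{th:III} applies.

(b) By convexity and symmetry it suffices to consider equal rates. Take a positive rate below $\hat R$ and a maximizing $\tau$, and put all users in one layer $G$ at level $\tau$. The first-order condition in $\tau$ is $y(G)\le\rho^K-1$, with equality if $\tau<1$. For $|T|=j$, concavity in $j$ gives $y(T)\le\frac jK(\rho^K-1)\le\rho^K-\rho^{K-j}$. Thus Proposition~\ref{prop:in} applies. Rates slightly above $\hat R$ are regular and have $\Pi>P_0$, so they are not achievable. Finally, the supremum is finite at every rate below $\C(P)$, so $\hat R\to\C(P)$ as $P_0\to\infty$.
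\end{proof}

As an example, take $K=2$, $P_0=99$ and $P_1=P_2=P$. Time-sharing attains the sum rate $\C(P_0)$ for $P\ge50$ \cite[Theorem 6]{Duan}. Corollary~\ref{cor:face} with $s_1=s_2=9$ shows that this sum rate is achievable if and only if $P\ge200/11\approx18.2$.

\section{Conclusion}\label{sec:end}

With strong independent states, the power that a common helper needs is that of a least favorable Gaussian broadcast channel. This is exact at regular rates and accurate to $1/4$ bit per user elsewhere. The exact region at the remaining low rates is still open, and Remark~\ref{rem} shows that it must account for bursty transmission. We have also not settled model II for small $P_0$ or with a helper message.

\appendix

\section{Proof of Lemma~\ref{lem:code}}\label{app:code}

By continuity, assume that the power constraints are strict. Call sequences jointly typical if their empirical second moments are close to those of the given Gaussian law. Below, $\delta$ tends to zero with the tolerance. By \eqref{eq:cover}, choose $0<\tilde R_k<I(U_k;Y_k)$ with
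\[
\sum_{k\in T}\tilde R_k>\sum_{k\in T}h(U_k)-h(U_T|X_0',S)\quad\text{for all nonempty }T.
\]
Draw independent i.i.d.\ message codebooks for $X_0',X_1,\dots,X_K$, and $M_k=\lceil e^{n\tilde R_k}\rceil$ i.i.d.\ codewords for each $U_k$.

The multivariate covering lemma \cite[Lemma 8.2]{EGK}, whose second-moment proof applies also to Gaussian typical sets, states that under these inequalities some tuple of $U$-codewords is jointly typical with $(X_0'^n(W_0),S^n)$ with probability tending to one. The helper picks such a tuple uniformly at random and sends the linear function $X_0^n$. Any input that violates its power constraint is replaced by zero, which happens with vanishing probability.

Receiver 0 decodes $X_0'^n$ by typicality. Receiver $k$ decodes $U_k^n$ and then $X_k^n$. The true codewords pass with probability tending to one. Wrong message codewords are independent of the sequences they are tested against, so the union bound gives the stated rates.

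Wrong $U_k$-codewords need care, because they influence the helper's choice. Fix an index tuple $m$ and an index $l\ne m_k$. Deleting codeword $l$ from the $k$th codebook cannot decrease the conditional probability of picking $m$. After the deletion, this probability has mean at most $2/\prod_jM_j$ by symmetry. Neither it nor the output produced by $m$ depends on codeword $l$. Hence the probability that $m$ is picked and $l$ passes is at most $2e^{-n(I(U_k;Y_k)-\delta)}/\prod_jM_j$. The sum over $m$ and $l$ tends to zero. Fixing a good realization of the randomness completes the proof.

\section{Proof of Lemma~\ref{lem:ent}}\label{app:ent}

The case $t=1$ is the hypothesis. We prove \eqref{eq:ent} under each of the following conditions:
\[
\text{(a) } s>4;\qquad\text{(b) }\frac{v+t}{v+1}<\frac{s^2}{8(1+s)(2+s)};\qquad\text{(c) } I(X;X+V+N)>\frac{n\sqrt s}2.
\]
This suffices. Indeed, $\sqrt{vL}/(v+1)=\sqrt{(1-s/P)(1+s)}$, so a regular $R$ with $v+t\le\sqrt{vL}$ satisfies (a) or (b). The last claim of the lemma is trivial for $R\le\frac16$. For $R>\C(4)$ it follows from (a), as $\rho$ increases with the rate. In between, $R-\C(4R^2)$ is increasing and is below $0.166$ at $R=\C(4)$, so the rate $R-\frac16$ satisfies (c).

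The three conditions are open, so we may lower $R$ slightly. The entropy of a Gaussian-smoothed vector is continuous under $L^2$ convergence \cite{PW}. We may therefore truncate, and assume that $V$ and $X$ are bounded and $\E X=0$. All densities below are then smooth with Gaussian tails, and their scores have bounded derivatives of every positive order. This justifies the differentiations and integrations by parts.

For $x>v$, let $Z_x=V+\sqrt{x-v}\,N$ have density $e^{-f_x}$. Put $H_x=\nabla^2f_x(Z_x)$ and $J(x)=\frac1n\E|\nabla f_x(Z_x)|^2=\frac1n\E\tr H_x$. With $\|\cdot\|$ the Frobenius norm, we use the classical identities $\frac d{dx}h(Z_x)=\frac n2J(x)$ and $J'(x)=-\frac1n\E\|H_x\|^2$; see \cite{Villani}. Define
\[
d(x)=x-x^2J(x),\qquad\text{so that}\qquad d'(x)=\tfrac1n\E\|xH_x-\mathrm I\|^2\ge0.
\]
Since $J=1/x-d/x^2$ and $\rho(t)=(1+s)(v+1)/(v+t)$, it is enough to show that
\begin{equation}\label{eq:goal}
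\int_{v+t}^{v+1}\frac{d(x)}{x^2}\,dx\le0.
\end{equation}
As $d$ is nondecreasing, $d(v+1)\le0$ implies \eqref{eq:goal}.

\subsection{A differential inequality}

Let $\tilde X$ be a multiple of $X$ with $\E|\tilde X|^2\le nM$, and let $Y=a\tilde X+Z_x$. Put $\zeta=\nabla f_x(Z_x)$. The negative score of $Y$ is $\zeta_Y=\E[\zeta|Y]$, and we write $nJ_Y=\E|\zeta_Y|^2=\E[\zeta_Y\cdot\zeta]$. We have $\partial_ah(Y)=\E[\tilde X\cdot\zeta_Y]$, $\partial_xh(Y)=\frac n2J_Y$ and $\E[\tilde X\cdot\zeta]=0$. Expanding $\E|\zeta_Y-\mu\tilde X-\lambda\zeta|^2\ge0$ gives
\begin{equation}\label{eq:square}
\frac{2\mu}n\partial_ah(Y)\le\mu^2M+\lambda^2J+(1-2\lambda)J_Y.
\end{equation}

First take $\tilde X=X$, $M=P$, $x=v+1$, $\lambda=\frac12$ and $\mu=\frac12\sqrt{J/P}$. Integrating over $a\in[0,1]$ yields $I(X;X+V+N)\le\frac n2\sqrt{PJ(v+1)}$. Under (c), this gives $J(v+1)>s/P=1/(v+1)$. So $d(v+1)<0$, and case (c) is proved.

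Next take $M=(v+1)(1+s)^2/s$ and $\tilde X=\frac{1+s}sX$. For $0<\sigma\le s$, follow the path
\[
a=\frac\sigma{1+\sigma},\qquad x=\chi(\sigma):=Ma(1-a)=\frac{M\sigma}{(1+\sigma)^2},
\]
as far as $\chi(\sigma)>v$. Along it, $\E|a\tilde X|^2\le n\sigma\chi(\sigma)$. Let $\Delta(\sigma)=\frac2n(h(Y)-h(Z_x))-\log(1+\sigma)$. At $\sigma=s$ we have $Y=X+V+N$, so $\Delta(s)\ge0$. In \eqref{eq:square} choose $\mu=1/M$ and $\lambda=1-a$. Since $dx/da=M(1-2a)$, the terms in $J_Y$ cancel, and
\[
\frac{d\Delta}{da}\le1+Ma^2J-\frac1{1-a}=-\frac{d(x)}{M(1-a)^2}.
\]
Because $d\sigma=da/(1-a)^2$, it follows that
\begin{equation}\label{eq:flow}
\Delta(\sigma)\ge\frac1M\int_\sigma^sd(\chi(r))\,dr.
\end{equation}

\subsection{An upper bound on $\Delta$}

Fix $\sigma$, and write $y=\chi(\sigma)$, $q=\sigma y$ and $\ell=\log(1+\sigma)$. We claim that, for every $x\in(v,y]$,
\begin{equation}\label{eq:local}
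\frac ya\Delta(\sigma)\le c(x)\,x\,d'(x)-d(x),\qquad
c(x)=\max\Big\{\frac{x+q}{4q},\frac{ax}{4y(\ell-a)}\Big\}.
\end{equation}
We split the law of $Z=Z_x$ into components that nearly satisfy a Poincar\'e inequality with constant $B=x+q$. The splitting is analogous to the clustering of graphs by conductance \cite{KVV}. The role of mixtures is suggested by the stability results of \cite{ELS}. To the components we apply the heat flow argument of Fathi, Indrei and Ledoux \cite{FIL}.

\emph{Step 1: the splitting.} Consider finite-valued $U$ generated from $Z$ by likelihoods $w_j(z)=\Pr(U=j|Z=z)$ that are bounded away from zero and have bounded derivatives of all orders. Put
\[
F=\E|\nabla\log w_U(Z)|^2,\qquad\Theta=I(U;Z)-\tfrac B2F.
\]
The Fisher information of $Z$ given $U$ is $nJ(x)+F$. Stam's inequality, $h(Z|U)\ge\frac n2\log\frac{2\pi e}{J(x)+F/n}$, shows that $\Theta$ is bounded above.

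Start from likelihoods within $\epsilon$ of $\sup\Theta$, and evolve them by the semigroup with generator $w\mapsto\tr\nabla^2w-\nabla f_x\cdot\nabla w$. It preserves our class, because the drift has bounded derivatives. The Bakry--\'Emery identities \cite{BGL} give the time derivatives $\dot I(U;Z)=-F$ and $\dot F=-2A$, where
\[
A=\E\big[\|\nabla^2\log w_U\|^2+(\nabla\log w_U)^{\mathsf T}H_x\nabla\log w_U\big].
\]
Stop at the first time when $\dot\Theta\le\epsilon$, which exists since $\Theta$ is bounded above. The resulting $U$ satisfies
\begin{equation}\label{eq:opt}
\Theta\ge\sup\Theta-\epsilon,\qquad BA\le F+\epsilon.
\end{equation}
Below, $o(1)$ refers to $\epsilon\to0$, with $n$ fixed.

\emph{Step 2: a Hessian bound.} Let $H^U=H_x-\nabla^2\log w_U(Z)$ be the Hessian of the negative log-density of $Z$ given $U$. From $\sum_jw_j=1$ we get
\[
\E[\nabla\log w_U(\nabla\log w_U)^{\mathsf T}|Z]=\E[H^U-H_x|Z].
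\]
Thus $F=\E\tr(H^U-H_x)$ and $A=\E\langle H^U,H^U-H_x\rangle$. Put $\Gamma=\frac1n\E\|xH^U-\mathrm I\|^2$ and $\varphi=F/n$. Then
\[
x^2A=n\Gamma-\E\langle xH^U-\mathrm I,xH_x-\mathrm I\rangle+xF.
\]
By \eqref{eq:opt} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:hess}
\Gamma+\frac{xq}B\varphi\le\sqrt{\Gamma d'(x)}+o(1).
\end{equation}
In particular $\Gamma$ stays bounded. So do the fourth moments of the conditional score, because for a density $e^{-f}$ integration by parts gives $\E(\partial_if)^4=3\E[(\partial_if)^2\partial_i^2f]$, and hence $\E(\partial_if)^4\le9\E(\partial_i^2f)^2$.

\emph{Step 3: a Poincar\'e inequality.} Let $g=g(Z,U)$ be real, with bounded derivatives of all positive orders in $Z$. Refine $U$ by a sign $O=\pm1$ with conditional probabilities $\frac12(1\pm\theta\sin\eta g)$, where $0<\theta<1$. This increases $F$ by at most $\eta^2\E|\nabla g|^2$. By Pinsker's inequality it increases $I(U;Z)$ by at least $\frac{\theta^2}2\E\Var(\sin\eta g|U)$. Letting $\theta\to1$, \eqref{eq:opt} gives
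\[
\E\Var(\sin\eta g\,|\,U)\le B\eta^2\E|\nabla g|^2+2\epsilon.
\]
Take $\eta=\epsilon^{1/4}$ and use $|g-\eta^{-1}\sin\eta g|\le\eta g^2/2$. Uniformly over $g$ with bounded $\E g^4$,
\[
\E\Var(g|U)\le B\,\E|\nabla g|^2+o(1).
\]
For $z\ge x$, realize $Z_z$ as $Z$ plus independent Gaussian noise of variance $z-x$. The same inequality holds for $g(Z_z,U)$ with constant $B+z-x=z+q$. To see this, apply the Gaussian Poincar\'e inequality given $(Z,U)$, and then the last display to $\E[g|Z,U]$.

\emph{Step 4: the heat flow.} Let $e^{-f_{z,U}}$ be the density of $Z_z$ given $U$, and $nJ_U(z)$ its average Fisher information. Define $\omega$ by $\E|Z_z-\E[Z_z|U]|^2=n(z+\omega)$; it does not depend on $z$. Let $g_i$ be the coordinates of $Z_z-z\nabla f_{z,U}(Z_z)$. Then
\[
m(z):=\frac1n\sum_i\E\Var(g_i|U)=\omega-z+z^2J_U(z),\qquad
m'(z)=-\frac1n\sum_i\E|\nabla g_i|^2.
\]
At $z=x$ these read $\omega=m(x)+d(x)-x^2\varphi$ and $m'(x)=-\Gamma$.

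The score at time $z$ is a conditional expectation of the score at time $x$, so Step 2 bounds $\E g_i^4$ on bounded ranges of $z$. Step 3 now gives $m(z)\le-(z+q)m'(z)+o(1)$, uniformly on such ranges. Consequently
\[
m(x)\le B\Gamma+o(1),\qquad m(z)\le\frac{B\,m(x)}{z+q}+o(1).
\]
Also $0\le m(z)\le m(x)=O(1)$, which controls the tails of the integrals below.

Since $U$ is independent of $X$, we have $I(X;Y)\le h(Y|U)-h(Z_y|U)$ for $Y=a\tilde X+Z_y$. The maximum entropy bound, and de Bruijn's identity integrated from $y$ to infinity, give
\begin{align*}
\tfrac2nh(Y|U)&\le\log2\pi e(y+q)+\frac\omega{y+q},\\
\tfrac2nh(Z_y|U)&=\log2\pi ey+\frac\omega y-\int_y^\infty\frac{m(z)}{z^2}\,dz.
\end{align*}
Using $\frac1y-\frac1{y+q}=\frac ay$ and $\int_y^\infty\frac{dz}{z^2(z+q)}=\frac{\sigma-\ell}{q^2}$, we obtain
\[
\frac ya\Delta(\sigma)+d(x)\le x^2\varphi+\kappa\,m(x)+o(1),\qquad\kappa=\frac{B(\sigma-\ell)}{qa\sigma}-1.
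\]
Put $\beta=1-\kappa^+q/x$. If $\kappa>0$, then $\beta=\frac{B(\ell-a)}{xa\sigma}>0$. By \eqref{eq:hess} and $m(x)\le B\Gamma+o(1)$, the right side is at most
\[
\frac{xB}q\Big(\sqrt{\Gamma d'(x)}-\beta\Gamma\Big)+o(1)\le\frac B{4q\beta}\,x\,d'(x)+o(1).
\]
As $B/(4q\beta)=c(x)$, letting $\epsilon\to0$ proves \eqref{eq:local}.

\subsection{Cases (a) and (b)}

Together, \eqref{eq:flow} and \eqref{eq:local} give
\begin{equation}\label{eq:key}
c(x)\,x\,d'(x)-d(x)\ge\frac1{1+\sigma}\int_\sigma^sd(\chi(r))\,dr,\qquad v<x\le\chi(\sigma).
\end{equation}

\emph{Case (a).} Suppose that $d(v+1)>0$, and take $\sigma=1$. On $[1,s]$ we have $\chi(r)\ge v+1$, so the right side of \eqref{eq:key} is at least $\alpha:=\frac12\int_1^4d(\chi(r))\,dr>0$. For $\chi(4)\le x\le\chi(1)=y$ we have $x/y\ge0.64$. The second term of $c$ is then the larger, so $c(x)=x/(bM)$ with $b=2\log2-1$. Hence $(\log(d+\alpha))'\ge bM/x^2$. Since $M/\chi(r)=r+2+1/r$,
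\[
d(\chi(r))+\alpha\ge\alpha\,e^{b(17/4-r-1/r)},\qquad1\le r\le4.
\]
The means of the exponent over $[1,2]$, $[2,3]$ and $[3,4]$ exceed $0.794$, $0.519$ and $0.178$. Integrating, with Jensen's inequality on each interval, gives $5\alpha\ge(2.21+1.68+1.19)\alpha=5.08\alpha$. This is a contradiction, so $d(v+1)\le0$.

\emph{Case (b).} Take $\sigma=s/2$, so that $a=s/(2+s)$. Put $x_1=v+1$ and $x_2=ax_1/2$. Condition (b) says that $v+t<ax_2/(2+2a)$. For $r\le s$ we have $\chi(r)\ge x_1r/s$, so $v<x_2\le ay$. Since $\ell-a\ge a^2/2$, it follows that $c(x)\le\frac12$ for $x\le x_2$.

Let $\bar d$ be the mean of $d(\chi(r))$ over $[s/2,s]$. The right side of \eqref{eq:key} is $a\bar d$, so $(d(x)+a\bar d)/x^2$ is nondecreasing on $(v,x_2]$. Because $d$ is nondecreasing, $\bar d$ is at least the mean of $d$ over $[x_1/2,x_1]$. That in turn is at least its mean over $[x_2,x_1]$ with weight $x^{-2}$, which is at least $d(x_2)$. If $\bar d\le0$, \eqref{eq:goal} follows at once. Otherwise $d(x)\le-a\bar d+(1+a)\bar d\,x^2/x_2^2$ for $x\le x_2$, and
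\[
\int_{v+t}^{x_1}\frac{d(x)}{x^2}\,dx\le\bar d\Big(-\frac a{v+t}+\frac a{x_2}+\frac{1+a}{x_2}+\frac1{x_2}\Big)\le0.
\]

\section{Proof of Lemma~\ref{lem:max}}\label{app:max}

Since every $v_k>0$, $\Phi$ extends continuously to $[0,1]^K$ and has a maximizer there. Users with $t_k=0$ leave the recursion at zero. Raising one of them slightly makes it positive, and each later step is strictly increasing in its input. So the maximizer has no zero coordinate.

Move a subset $T$ of a layer $G$ from $\tau$ to $\tau-\epsilon$. The value $p'$ becomes
\[
\rho_{G\setminus T}\Big(\epsilon+(p+\tau-\epsilon)\prod_{k\in T}\rho_k(\tau-\epsilon)\Big)-\tau.
\]
Its derivative at $\epsilon=0$ is $y(T)-\rho_G+\rho_{G\setminus T}$, which must be nonpositive. If $T=G$ and $\tau<1$, both signs of $\epsilon$ are allowed, so it vanishes. Thus $t$ is stationary.

Put $x=v_k+\tau$. For $T=\{k\}$, \eqref{eq:stat} reads $(p+\tau)/x\le1-x/L_k$. Since $\tau=x-v_k$ and $p\ge0$, we get $x^2\le v_kL_k$.

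If $\tau<1$, subtract \eqref{eq:stat} for $G\setminus\{k\}$ from the equality for $G$. This gives $y_k\ge\rho_k(\tau)-1$, that is, $P_k\le p'+2\tau-1<\Pi+1$.

\section{Proof of Proposition~\ref{prop:in}}\label{app:in}

\emph{Powers.} Fix a layer $G$. The function $T\mapsto\rho_G-\rho_{G\setminus T}$ is submodular, because each $\rho_k\ge1$. We use the standard extension of a point of a polymatroid to a base. Increase the $y_k$ one at a time, keeping \eqref{eq:stat}, until each $k$ lies in a set for which \eqref{eq:stat} is tight. Unions of tight sets are tight, so the resulting $\tilde y\ge y$ has $\tilde y(G)=\rho_G-1$. Taking complements,
\begin{equation}\label{eq:base}
1+\tilde y(T)\ge\rho_T\quad\text{for all }T\subseteq G.
\end{equation}
Define $x_k=(p'+\tau)/\tilde y_k$, $\tilde v_k=x_k-\tau\le v_k$, and $\tilde P_k=s_k(1+\tilde v_k)\le P_k$. User $k$ transmits with power $\tilde P_k$. We have
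\begin{equation}\label{eq:L}
1+\tilde v_k+\tilde P_k=\rho_k(\tau)x_k.
\end{equation}
For $\tau<1$ this holds because $\tilde y=y$, and for $\tau=1$ because $\rho_k(1)=1+s_k$.

\emph{One layer.} We use a test channel with diagonal plus rank-one covariance, of a kind familiar from Gaussian multiple descriptions \cite{Ozarow,Chen}. Take independent $\xi_G\sim\mathcal N(0,p'+\tau)$ and $\xi_k\sim\mathcal N(0,x_k)$ for $k\in G$. Set
\[
B_k=\xi_k-\xi_G,\qquad X^G=\E[\xi_G|B_G].
\]
The conditional precision of $\xi_G$ given $B_G$ is $(1+\tilde y(G))/(p'+\tau)=1/(p+\tau)$. Also $B_k+X^G=\E[\xi_k|B_G]$, with the same estimation error. Therefore
\begin{equation}\label{eq:var}
\Var X^G=p'-p,\qquad\Var(B_k+X^G)=\tilde v_k-p.
\end{equation}
By \eqref{eq:base}, for $T\subseteq G$,
\begin{equation}\label{eq:det}
\det\operatorname{Cov}(B_T)=(1+\tilde y(T))\prod_{k\in T}x_k\ge\prod_{k\in T}\rho_k(\tau)x_k.
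\end{equation}

\emph{All layers.} Let $G_1,G_2,\dots$ be the layers in increasing order of $\tau$, constructed independently of each other and of $S$. Take an independent $X_0'\sim\mathcal N(0,P_0-\Phi(t))$, and put
\[
X_0=X_0'+\sum_iX^{G_i},\qquad U_k=S_k+X_0'+\sum_{i>j}X^{G_i}-B_k\quad(k\in G_j).
\]
Working down from the top layer, the $B_k$, and hence $X_0$, are linear functions of $(X_0',S,U_1,\dots,U_K)$. By \eqref{eq:var}, $\Var X_0=P_0$ and $I(X_0';Y_0)=\C(P_0)-\C(\Phi(t))$. Moreover
\[
Y_k=U_k+\Big(B_k+\sum_{i\le j}X^{G_i}\Big)+X_k+N_k,
\]
and the bracket has variance $\tilde v_k$. So $I(X_k;Y_k|U_k)\ge\C(\tilde P_k/(1+\tilde v_k))=R_k$. By \eqref{eq:L}, also $h(U_k|Y_k)\le\frac12\log(2\pi e\,\rho_k(t_k)x_k)$.

For any $T$, apply the chain rule from the top layer down, conditioning additionally on all $B_k$ of higher layers. With \eqref{eq:det}, this gives
\[
h(U_T|X_0',S)\ge\sum_jh(B_{T\cap G_j})\ge\sum_{k\in T}\tfrac12\log(2\pi e\,\rho_k(t_k)x_k).
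\]
Lowering the powers $\tilde P_k$ slightly makes \eqref{eq:cover} hold strictly. Lemma~\ref{lem:code} then proves the claim for every choice of state powers.

\section{Proof of Proposition~\ref{prop:out}}\label{app:out}

\emph{The broadcast bound.} Fix $t$ with $t_1\le\dots\le t_K$. Suppose that, for all state powers and all large $n$, \eqref{eq:state} holds for each user $k$ at $t_k$, with the $\rho_k$ computed from some fixed rates. We show that
\begin{equation}\label{eq:bc}
R_0+\C(\Phi(t))\le\C(P_0).
\end{equation}
Following \cite{Bergmans}, define
\[
e_k(\tau)=\frac1{2\pi e}\exp\Big(\frac2nh\big(X_0^n+\sqrt\tau\,N\,\big|\,S_{k+1}^n,\dots,S_K^n,W_0\big)\Big).
\]
Then $e_0(\tau)=\tau$. By the conditional entropy power inequality, $e_k(\tau)-\tau$ is nondecreasing in $\tau$. The states and $W_0$ are independent, so conditioning on $S_{k+1}^n,\dots,S_K^n,W_0$ can only increase the left side of \eqref{eq:state}. Hence
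\[
e_k(t_k)\ge e^{-2\delta_k}\rho_k(t_k)\,e_{k-1}(t_k).
\]
Induction along \eqref{eq:rec} gives $e_K(1)\ge1+\Phi(t)-o(1)$ as the state powers grow, uniformly in $n$. Finally, $I(W_0;Y_0^n)\le\frac n2\log\frac{1+P_0}{e_K(1)}$, and Fano's inequality yields \eqref{eq:bc}.

\emph{The choice of $t$.} Let $E=\{k\ge1:P_k\ge P_0+1\}$, and fix a small $\epsilon>0$. Increase $P_k$ by $\epsilon$ for $k\in E$, which keeps the tuple achievable. For $\theta\in[0,1]$, consider the rates $\theta(R_k-\epsilon)^+$ for $k\in E$ and $(R_k'-\epsilon)^+$ for $k\notin E$. Regular rates outside $E$ remain regular. Let $\Pi_\theta$ be the value of $\Pi$ at these rates. It is continuous in $\theta$, being the maximum of a jointly continuous function over $[0,1]^K$. Discard the users of rate zero, and take $t$ from Lemma~\ref{lem:max}.

By Lemmas~\ref{lem:ent} and \ref{lem:max}, \eqref{eq:state} holds for every $k\notin E$. The users in $E$ are absent if $\theta=0$. If $\Pi_\theta\le P_0+\epsilon$, they have $t_k=1$, so \eqref{eq:state} holds for them too. In either situation \eqref{eq:bc} gives $R_0+\C(\Pi_\theta)\le\C(P_0)$, and in particular $\Pi_\theta\le P_0$.

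Thus $\Pi_\theta$ starts in $[0,P_0]$ and never enters $(P_0,P_0+\epsilon]$. By continuity, the bound holds at $\theta=1$. It therefore holds with $\Phi(t)$ in place of $\Pi_1$ for each fixed $t\in(0,1]^K$. Let $\epsilon\to0$ and take the supremum over $t$.

\begin{thebibliography}{99}
\bibitem{Costa83} M. H. M. Costa, ``Writing on dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol. 29, 1983.
\bibitem{Kotagiri} S. P. Kotagiri and J. N. Laneman, ``Multiaccess channels with state known to some encoders and independent messages,'' \emph{EURASIP J. Wireless Commun. Netw.}, 2008.
\bibitem{Philosof} T. Philosof, R. Zamir, U. Erez and A. Khisti, ``Lattice strategies for the dirty multiple access channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{Yang} W. Yang, Y. Liang, S. Shamai and H. V. Poor, ``State-dependent Gaussian multiple access channels: New outer bounds and capacity results,'' arXiv:1705.01640, 2017.
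\bibitem{Sun} Y. Sun, R. Duan, Y. Liang, A. Khisti and S. Shamai, ``Capacity characterization for state-dependent Gaussian channel with a helper,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{Duan} R. Duan, Y. Liang, A. Khisti and S. Shamai, ``Parallel Gaussian networks with a common state-cognitive helper,'' arXiv:1404.6472, 2014.
\bibitem{Dikshtein} M. Dikshtein, R. Duan, Y. Liang and S. Shamai, ``Parallel Gaussian channels corrupted by independent states with a state-cognitive helper,'' arXiv:1807.03518, 2018.
\bibitem{Dikshtein2} M. Dikshtein, R. Duan, Y. Liang and S. Shamai, ``MIMO Gaussian state-dependent channels with a state-cognitive helper,'' \emph{Entropy}, vol. 21, art. 273, 2019.
\bibitem{PW} Y. Polyanskiy and Y. Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{Bergmans} P. P. Bergmans, ``A simple converse for broadcast channels with additive white Gaussian noise,'' \emph{IEEE Trans. Inf. Theory}, vol. 20, 1974.
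\bibitem{EGK} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}, Cambridge University Press, 2011.
\bibitem{Villani} C. Villani, ``A short proof of the `concavity of entropy power','' \emph{IEEE Trans. Inf. Theory}, vol. 46, 2000.
\bibitem{KVV} R. Kannan, S. Vempala and A. Vetta, ``On clusterings: Good, bad and spectral,'' \emph{J. ACM}, vol. 51, 2004.
\bibitem{ELS} R. Eldan, J. Lehec and Y. Shenfeld, ``Stability of the logarithmic Sobolev inequality via the F\"ollmer process,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol. 56, 2020.
\bibitem{FIL} M. Fathi, E. Indrei and M. Ledoux, ``Quantitative logarithmic Sobolev inequalities and stability estimates,'' arXiv:1410.6922, 2014.
\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.
\bibitem{Ozarow} L. Ozarow, ``On a source-coding problem with two channels and three receivers,'' \emph{Bell Syst. Tech. J.}, vol. 59, 1980.
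\bibitem{Chen} J. Chen, ``Rate region of Gaussian multiple description coding with individual and central distortion constraints,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\end{thebibliography}

\end{document}
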